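# A Short Proof of the Effect Size and Power Gains in Pairwise Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Hochsprung et al. [2023] showed that a pairwise conditional independence test gains effect size when one also conditions on components that are conditionally independent of one of the tested variables. They also showed that this gain outweighs a loss of sample size when the within-vector dependence is strong enough. We prove these results from a single identity: for normal distributions, the extra conditioning multiplies the partial correlation by $e^J$, where $J$ is the within-vector conditional mutual information. The proof needs no recursion formula, induction or case distinction. It also shows that their sufficient condition for a power gain is necessary, and it turns their sample size bound into an equality.

## 1 INTRODUCTION

Consider random vectors $\mathbf X=(X_1,\dots,X_{d_X})$, $\mathbf Y=(Y_1,\dots,Y_{d_Y})$ and $\mathbf Z$. One can test the hypothesis $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$ by testing $X_i\perp\!\!\!\perp Y_j\mid\mathbf Z$ for all pairs $(i,j)$. Hochsprung et al. [2023] propose to enlarge each conditioning set by components of $\mathbf Y$ that are independent of $X_i$ given $\mathbf Z$. Their main result has three parts:

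- The effect size does not decrease (their Propositions 1 and 4).
- The power of the Fisher $z$-test does not decrease, even on a smaller sample, if the within-vector dependence reaches an explicit threshold (their Proposition 2).
- The number of observations saved at a given power has an explicit lower bound (their Proposition 3).

We prove all three parts without using any result of that paper. The simplification concerns their Propositions 2–4, for which the only complete treatment we know is the original one. Their Proposition 1 takes one line with the chain rule. We include that line and claim no improvement on it. Our formulations follow their supplementary material and have not been checked against the wording of their main text.

**Related work.** Our tools are classical. The use of regression residuals goes back at least to Frisch and Waugh [1933]. That a variable uncorrelated with the target can strengthen the effect of another variable is known as suppression [Horst, 1941, Conger, 1974]. Henckel et al. [2022, Theorem 3.4] use a closely related comparison of residual variances to rank adjustment sets. Chaudhuri [2014, Theorem 4] orders Gaussian partial correlations under conditional independence assumptions, and Gerhardus and Runge [2020] enlarge conditioning sets to raise effect sizes in causal discovery. The monotonicity of the power function, which we verify directly, is a one-dimensional instance of the inequality of Anderson [1955]. Our contribution is the shorter derivation and the sharper conclusions it gives.

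## 2 BACKGROUND MATERIAL

### 2.1 NOTATION

Let $S(X_i):=\{l: X_i\perp\!\!\!\perp Y_l\mid\mathbf Z\}$. Fix $i$, $j$ and a set $Q_i\subseteq S(X_i)$, and write

$$\mathbf W:=\mathbf Y_{Q_i\setminus\{j\}},\qquad k:=|Q_i\setminus\{j\}|,$$

$$\rho:=\rho_{X_iY_j|\mathbf Z},\qquad \rho':=\rho_{X_iY_j|\mathbf Z,\mathbf W},\qquad J:=I(Y_j;\mathbf W\mid\mathbf Z).$$

Exchanging $\mathbf X$ and $\mathbf Y$ gives the versions of all results in which one conditions on components of $\mathbf X$.

### 2.2 CONDITIONAL MUTUAL INFORMATION

Conditional mutual information, measured in nats, takes values in $[0,\infty]$ and vanishes under conditional independence. It obeys the chain rule [Wyner, 1978]

$$I(\mathbf A;\mathbf B,\mathbf C\mid\mathbf Z)=I(\mathbf A;\mathbf B\mid\mathbf Z)+I(\mathbf A;\mathbf C\mid\mathbf Z,\mathbf B).$$

The following assumption of Hochsprung et al. [2023] is used only in Proposition 1(a).

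**Assumption 1.** For all index sets $A$ and $B$, if $X_a\perp\!\!\!\perp Y_b\mid\mathbf Z$ for every $a\in A$ and $b\in B$, then $\mathbf X_A\perp\!\!\!\perp\mathbf Y_B\mid\mathbf Z$.

### 2.3 PARTIAL CORRELATION

Whenever partial correlations appear, $(\mathbf X,\mathbf Y,\mathbf Z)$ is assumed to have a finite, positive definite covariance matrix. Orthogonality refers to the inner product $\mathbb E[UV]$.

For a subvector $\mathbf S$, let $L(\mathbf S)$ be the linear span of its components and the constant $1$. The *residual* $r(U|\mathbf S)$ is the unique random variable that is orthogonal to $L(\mathbf S)$ and differs from $U$ by an element of $L(\mathbf S)$. Its norm $\sigma(U|\mathbf S)$ is the distance from $U$ to $L(\mathbf S)$. For components $U,V$ outside $\mathbf S$,

$$\rho_{UV|\mathbf S}:=\frac{\mathbb E[r(U|\mathbf S)\,r(V|\mathbf S)]}{\sigma(U|\mathbf S)\,\sigma(V|\mathbf S)}=\frac{\mathbb E[r(U|\mathbf S)\,V]}{\sigma(U|\mathbf S)\,\sigma(V|\mathbf S)}.\tag{1}$$

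The second equality holds because $V-r(V|\mathbf S)\in L(\mathbf S)$.

### 2.4 MULTIVARIATE NORMAL DISTRIBUTION

Under joint normality, $(U,V)$ given $\mathbf S$ is normal with standard deviations $\sigma(U|\mathbf S)$, $\sigma(V|\mathbf S)$ and correlation $\rho_{UV|\mathbf S}$ [Anderson, 2003]. Conditional independence therefore implies zero partial correlation. By the formula for the entropy of a normal variable [Cover and Thomas, 2006], the conditional differential entropy is

$$h(V\mid\mathbf S)=\log\sigma(V|\mathbf S)+\tfrac12\log(2\pi e).\tag{2}$$

### 2.5 THE FISHER $z$-TEST

Let $z:=\operatorname{artanh}$, an odd and strictly increasing function. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Fix $\alpha\in(0,1)$ and put $q:=\Phi^{-1}(1-\alpha/2)>0$.

We compare the test of $\rho=0$ on $n$ observations with the test of $\rho'=0$ on $n_2$ observations. Suppose that

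$$m:=n-3-|\mathbf Z|>0,\qquad m_2:=n_2-3-|\mathbf Z|-k>0,$$

where $|\mathbf Z|$ is the dimension of $\mathbf Z$. In terms of the sample partial correlations, the tests reject if $\sqrt m\,|z(\hat\rho)|>q$ and if $\sqrt{m_2}\,|z(\hat\rho')|>q$, respectively.

As in Hochsprung et al. [2023], *power* means power in Fisher's approximation, which treats $\sqrt m\,(z(\hat\rho)-z(\rho))$ and its counterpart for $\rho'$ as standard normal. Thus, with the even function

$$G(t):=\Phi(t-q)+\Phi(-t-q),$$

the two powers are by definition

$$\beta_1:=G\big(\sqrt m\,z(|\rho|)\big),\qquad \beta_2:=G\big(\sqrt{m_2}\,z(|\rho'|)\big).\tag{3}$$

We make no further approximation.

## 3 THEORETICAL RESULTS

We begin with the effect sizes. Parts (a) and (b) correspond to Propositions 1 and 4 of Hochsprung et al. [2023].

**Proposition 1 (effect size).**

(a) *Under Assumption 1, $I(X_i;Y_j\mid\mathbf Z,\mathbf W)\ge I(X_i;Y_j\mid\mathbf Z)$.*

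(b) *If $\rho_{X_iY_l|\mathbf Z}=0$ for all $l\in Q_i\setminus\{j\}$, then*

$$\rho'=\frac{\sigma(Y_j|\mathbf Z)}{\sigma(Y_j|\mathbf Z,\mathbf W)}\,\rho,\tag{4}$$

*and hence $|\rho'|\ge|\rho|$. If $(\mathbf X,\mathbf Y,\mathbf Z)$ is normal, then this hypothesis holds and $\rho'=e^J\rho$.*

The original proof also starts from the vanishing partial correlations in (b). Section 5.2 shows that this hypothesis cannot be dropped.

Next, we determine when the larger effect size compensates for the smaller sample. The "if" direction is their Proposition 2.

**Proposition 2 (power).** *Let $(\mathbf X,\mathbf Y,\mathbf Z)$ be normal and $\rho\ne0$. Then $\beta_2\ge\beta_1$ if and only if*

$$J\ \ge\ \log\frac{z^{-1}\big(\sqrt{m/m_2}\;z(\rho)\big)}{\rho}.\tag{5}$$

Finally, we compare the sample sizes at equal power. The inequality in (6) is their Proposition 3.

**Proposition 3 (sample size).** *Let $(\mathbf X,\mathbf Y,\mathbf Z)$ be normal, $\rho\neq0$, and $\beta_1=\beta_2=\beta\ge\alpha$. Then there is a unique $t\ge0$ with $G(t)=\beta$, and*

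$$\begin{aligned}
n-n_2&=\frac{t^2}{z(\rho)^2}-\frac{t^2}{z(\rho')^2}-k\\
&\ge\left(\frac{q-\Phi^{-1}(1-\beta+\alpha/2)}{z(\rho)}\right)^2-\left(\frac{q-\Phi^{-1}(1-\beta)}{z(\rho')}\right)^2-k.
\end{aligned}\tag{6}$$

## 4 PROOFS

### 4.1 PROOF OF PROPOSITION 1

(a) Assumption 1 gives $I(X_i;\mathbf W\mid\mathbf Z)=0$. The chain rule, used in both orders, yields

$$I(X_i;Y_j\mid\mathbf Z,\mathbf W)=I(X_i;Y_j,\mathbf W\mid\mathbf Z)\ge I(X_i;Y_j\mid\mathbf Z).$$

(b) Let $r:=r(X_i|\mathbf Z)$. By (1), the hypothesis says that $r$ is orthogonal to every component of $\mathbf W$. So $r$ is also the residual of $X_i$ given $(\mathbf Z,\mathbf W)$. Applying (1) to both conditioning sets gives

$$\rho\;\sigma(Y_j|\mathbf Z)=\frac{\mathbb E[rY_j]}{\|r\|}=\rho'\,\sigma(Y_j|\mathbf Z,\mathbf W),$$

which is (4). The ratio in (4) is at least $1$, because enlarging a subspace cannot increase the distance to it.

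In the normal case, the hypothesis follows from $Q_i\subseteq S(X_i)$, and (2) gives

$$J=h(Y_j\mid\mathbf Z)-h(Y_j\mid\mathbf Z,\mathbf W)=\log\frac{\sigma(Y_j|\mathbf Z)}{\sigma(Y_j|\mathbf Z,\mathbf W)}.\qquad\square$$

### 4.2 PROOF OF PROPOSITION 2

For $t>0$ we have $|t-q|<t+q$, so $G'(t)=\varphi(t-q)-\varphi(t+q)>0$. Thus $G$ is strictly increasing on $[0,\infty)$. By (3) and $\rho'=e^J\rho$,

$$\beta_2\ge\beta_1\iff\sqrt{m_2}\,z(e^J|\rho|)\ge\sqrt m\,z(|\rho|)\iff e^J\ge\frac{z^{-1}\big(\sqrt{m/m_2}\;z(|\rho|)\big)}{|\rho|}.$$

Since $z$ and $z^{-1}$ are odd, the last inequality is (5). $\square$

### 4.3 PROOF OF PROPOSITION 3

Because $G$ is strictly increasing on $[0,\infty)$, both of its arguments in (3) equal the unique solution $t\ge0$ of $G(t)=\beta$. Hence $m=t^2/z(\rho)^2$ and $m_2=t^2/z(\rho')^2$. As $n-n_2=m-m_2-k$, the equality in (6) follows.

From $0\le\Phi(-t-q)\le\alpha/2$ we get $\alpha/2\le\beta-\alpha/2\le\Phi(t-q)\le\beta$. Applying $\Phi^{-1}$, adding $q$ and using $\Phi^{-1}(p)=-\Phi^{-1}(1-p)$ gives

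$$0\le q-\Phi^{-1}(1-\beta+\alpha/2)\le t\le q-\Phi^{-1}(1-\beta).$$

Squaring these bounds gives the inequality in (6). $\square$

## 5 DISCUSSION

### 5.1 COMPARISON WITH THE ORIGINAL PROOF

The table lists the steps in Sections C.4–C.6 of the supplement to Hochsprung et al. [2023] and what replaces them.

| Step | Original proof | Present proof |
|---|---|---|
| Relate $\rho'$ to $\rho$ | Recursion formula for partial correlations, and an induction carrying two hypotheses | The residual of $X_i$ is unchanged |
| Identify the factor as $e^J$ | Expansion of $J$ into $k$ terms, each converted to a partial correlation | One difference of entropies |
| Compare the powers | Three cases for the positions of two intervals, for each sign of $\rho$ | The sign of $G'$ |
| Compare the sample sizes | A separate estimate for each test and each sign of $\rho$ | One equation, $G(t)=\beta$ |

The original argument adds the components of $\mathbf W$ one at a time and obtains a product of $k$ factors. Each factor is a ratio of consecutive residual standard deviations of $Y_j$, so the product telescopes to the ratio in (4). Conditioning on all of $\mathbf W$ at once avoids forming the product.

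### 5.2 THE HYPOTHESIS OF PROPOSITION 1(b)

Without normality, $Q_i\subseteq S(X_i)$ alone does not imply $|\rho'|\ge|\rho|$. Let $Z,\eta_1,\eta_2,\eta_3$ be independent standard normal variables, put $U:=(Z^2-1)/\sqrt2$, and set

$$X_1:=U+\eta_1,\qquad Y_1:=U+\eta_2,\qquad Y_2:=U+\eta_3.$$

Then $X_1\perp\!\!\!\perp(Y_1,Y_2)\mid Z$, so Assumption 1 holds and $S(X_1)=\{1,2\}$. The three variables are uncorrelated with $Z$ and have variance $2$ and pairwise covariance $1$. Hence $\rho_{X_1Y_1|Z}=1/2$. Given $(Z,Y_2)$, the residuals are $X_1-Y_2/2$ and $Y_1-Y_2/2$, whose correlation is $1/3$. Proposition 4 of Hochsprung et al. [2023] must therefore be read in the normal setting, or with the hypothesis stated in (b).

### 5.3 VALIDITY OF THE OVERALL TEST

For completeness, we recall the argument of Hochsprung et al. [2023] that the extra conditioning preserves the level. If $\mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z$, then the law of $X_i$ given $\mathbf Z$ and any components of $\mathbf Y$ depends on $\mathbf Z$ alone. Hence $X_i\perp\!\!\!\perp Y_j\mid(\mathbf Z,\mathbf Y_B)$ for every $B$ with $j\notin B$, and likewise with $\mathbf X$ and $\mathbf Y$ exchanged.

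The original null hypothesis is thus contained in the intersection of the modified ones, and it inherits any finite-sample or asymptotic level guarantee for that intersection. If the conditioning sets are selected on an independent part of the sample, a finite-sample level bound holds conditionally on each selection, and so also on average.
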